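\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{lemmastar}[lemma]{{*}Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hF}{\widehat{F}}

\title{Minimax Pseudo Regret of the Risk-Averse Multi-Armed Bandit\\ under Coherent Risk Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the risk-averse multi-armed bandit with $K$ arms and horizon $n$, the pseudo regret compares the empirical risk of all incurred costs with the risk of the best arm. We determine its minimax value, up to logarithmic factors, for every law-invariant coherent risk measure under which a single arm is optimal, apart from two degenerate families. No Lipschitz condition is imposed, and the arms are arbitrary bounded distributions. The value is given by a modulus that involves only three distributions, and it is attained by an index-based policy which freezes an index once it is accurate enough. We obtain a closed formula for all spectral risk measures. For the mean-deviation and higher-moment risk measures of order $p$, the rate is $(K/n)^{1/(p+2)}$. For the proportional hazards measure of index $1/p$ with $p>2$, it is $(K/n)^{1/(2p)}$, although this measure is no harder to estimate. Hence the difficulty of estimating a risk measure does not determine the difficulty of its bandit problem.
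\end{abstract}

\section{Introduction}

In a multi-armed bandit (MAB), a player repeatedly pulls one of $K$ arms and pays a random cost drawn from the unknown distribution of that arm. When the criterion is the mean cost, the best pseudo regret after $n$ pulls has order $\log n/n$ on a fixed instance \citep{lai1985} and order $\sqrt{K/n}$ in the worst case \citep{auer2002,audibert2009}. Index-based policies attain both rates.

A risk-averse player also cares about the spread of the costs. \citet{xu2018} therefore apply a coherent risk measure to the whole observation sequence, and subtract the risk of the best arm. They analyze a lower confidence bound policy on a fixed instance for the conditional value-at-risk (CVaR), the mean-deviation (MD) and the shortfall risk. They leave open how to treat other risk measures and how to remove their assumptions on the arms, and they expect confidence bounds for the risk to be all that is needed. Their pseudo regret is not additive, however. Two arms of equal risk can have a much riskier mixture, so the price of exploring an arm is not its gap.

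For the mean-variance, this effect is well understood. \citet{sani2012} obtain the worst-case rate $n^{-1/3}$ by exploring and then committing, and \citet{vakili2016} prove a matching lower bound. The closest general work is that of \citet{cassel2018}, who give fixed-instance bounds for functionals of the empirical distribution under a Lipschitz-type stability condition. They list distortion risk measures that violate their conditions as an open direction. \citet{tatli2025} give upper bounds for H\"older continuous distortion riskmetrics, for which a mixture of arms may be optimal. A separate literature studies the sum of the risk gaps of the pulled arms, in which the mixing effect is absent \citep{baudry2021,prashanth2022,wang2023,chang2026}. Estimation of general law-invariant risk measures is studied by \citet{bartl2023}. To our knowledge, no published result identifies the minimax pseudo regret of a general coherent risk measure, or of the MD of general order.

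In this work, we characterize the minimax pseudo regret by a modulus $\Gamma$, in the spirit of the Hellinger modulus of \citet{donoho1991} for estimation. The modulus asks whether one arm can be both hard to rule out and harmful to sample. A single index-based policy achieves $\Gamma$, up to logarithms, for every nondegenerate law-invariant coherent risk measure. No policy does better whenever the best single arm is the right benchmark. We then compute the rate for all spectral risk measures, and for the MD and higher-moment measures of every order. The main new phenomena occur for risk measures that are not Lipschitz, where every exponent in $(0,1/3)$ appears.

The paper is organized as follows. Section~\ref{s:model} gives the model and the policy. Section~\ref{s:main} states the results, and Section~\ref{s:proofs} proves them. Section~\ref{s:end} lists what remains open.

\section{Risk-Averse MAB}\label{s:model}

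Let $\cP$ be the set of distributions on $[0,1]$. Pulls of arm $k$ yield i.i.d.\ costs with distribution $F_k\in\cP$, and the arms are independent. The horizon $n\ge K\ge2$ is known. A policy $\varphi$, which may randomize, pulls arm $I_t$ at time $t$. We write $T_k$ for the total number of pulls of arm $k$, $\hF_{k,m}$ for the empirical distribution of its first $m$ costs, and $\hF_\varphi$ for the empirical distribution of all $n$ costs.

For $F\in\cP$, let $S_F(x)=F((x,1])$ for $x\in[0,1)$. The point mass at $x$ is $\delta_x$, and $H^2(F,G)=\int(\sqrt{dF}-\sqrt{dG})^2$. Throughout, $L\triangleq5\log n$. The positive constants $c,C,C_1,\ldots$ depend only on the risk measure.

\subsection{Risk-averse MAB formulation}

A risk measure $\rho$ on bounded random variables over an atomless space is coherent if it is convex, monotone, translation equivariant and positively homogeneous. If it is also law invariant, we regard it as a function of the distribution. By \citet{kusuoka2001} and \citet{jouini2006}, there is then a family $\mathcal G$ of concave nondecreasing functions on $[0,1]$, with $g(0)=0$ and $g(1)=1$, such that
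\begin{equation}\label{e:kus}
\rho(F)=\sup_{g\in\mathcal G}\int_0^1 g(S_F(x))\,dx,\qquad F\in\cP .
\end{equation}
The measure is \emph{spectral} if $\mathcal G$ can be taken to have one element.

\begin{definition}
Let $\rho^*=\min_k\rho(F_k)$. The pseudo regret of \citet{xu2018} and its minimax value are
\[
R_n(\varphi)\triangleq\E\rho(\hF_\varphi)-\rho^*,\qquad
R^*_{n,K}\triangleq\inf_\varphi\ \sup_{F_1,\ldots,F_K\in\cP}R_n(\varphi).
\]
\end{definition}

We call $\rho$ \emph{quasi-concave} if $\rho((1-w)F+wG)\ge\min\{\rho(F),\rho(G)\}$ for all $F,G$ and $w\in[0,1]$. This says exactly that no mixture of arms ever beats the best single arm. Spectral measures are concave in the distribution, hence quasi-concave. Concavity can fail for other convex risk measures \citep{acciaio2013}.

Two scalar functions will be used. The first is $\psi(u)\triangleq\rho(\Ber(u))=\sup_g g(u)$. It is nondecreasing, $\psi(u)/u$ is nonincreasing, and $\psi(u)\ge u$. The second is
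\[
\omega(s)\triangleq\max_{s\le u\le1}\psi(u)\sqrt{s/u}\quad(0<s\le1),\qquad \omega(s)\triangleq1\quad(s>1).
\]
It is nondecreasing and $\omega(s)/\sqrt s$ is nonincreasing, so $\omega$ is continuous. By Lemmas~\ref{l:conf} and~\ref{l:mod} below, $\omega(1/m)$ is the worst-case error in estimating $\rho$ from $m$ samples, up to logarithms.

\begin{assumption}\label{a:1}
The risk measure $\rho$ is law invariant and coherent, $\psi(0+)=0$, and $\rho$ is not an expectile.
\end{assumption}

Here an expectile is the root $\kappa$ of $b\,\E(X-\kappa)_+=\E(\kappa-X)_+$ for a fixed $b\ge1$. The case $b=1$ is the mean. Both excluded families are degenerate. Expectiles are shortfall risks and behave like the mean (Section~\ref{s:disc}). If $\psi(0+)>0$, no policy has vanishing worst-case pseudo regret, because
\begin{equation}\label{e:triv}
R^*_{n,K}\ge\psi(1/n)/2\ge1/(2n).
\end{equation}
To see this, give the distribution $\delta_0$ to an arm that is pulled first with probability at most $1/2$, and give $\delta_1$ to all other arms.

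\subsection{Algorithm for the risk-averse MAB}

Let $\theta(u)=\arcsin\sqrt u$, and define the metric
\[
d(F,G)\triangleq\sup_{0\le x<1}|\theta(S_F(x))-\theta(S_G(x))|.
\]
The confidence set of arm $k$ based on $m\ge1$ observations is
\[
\cB_{k,m}\triangleq\Big\{Q\in\cP:\ d(Q,\hF_{k,m})\le\sqrt{8L/(m+1)}\Big\}.
\]
We put $\cB_{k,0}=\cP$, which is a ball of radius $\sqrt{8L}$ around any center. These sets are confidence bands of the type of \citet{berk1979}. Confidence bounds obtained by optimizing a risk measure over a ball are used, for other metrics, by \citet{liang2023}.

Given $Q\in\cP$ and $\tau>0$, define $Q^{\pm\tau}\in\cP$ by adding $\pm\tau$ to $\theta(S_Q)$ and clipping the result to $[0,\pi/2]$. These are the stochastically largest and smallest members of the ball of radius $\tau$ around $Q$. For monotone $\rho$, step~1 below therefore needs only two evaluations of $\rho$ per arm.

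\begin{algorithm}[ht]
\caption{Risk-averse lower confidence bounds with frozen indices}
\textbf{Input:} $n$, $K$ and an accuracy $\eps\ge0$.\\
\textbf{Initialization:} $m_k=0$ for all $k$.\\
\textbf{for} $t=1,\ldots,n$ \textbf{do}
\begin{enumerate}
\item For each arm, compute the index $B_k=\inf_{Q\in\cB_{k,m_k}}\rho(Q)$ and the width $\sup_{Q\in\cB_{k,m_k}}\rho(Q)-B_k$.
\item Pull $I_t=\arg\min_kB_k$, breaking ties by the smallest label.
\item If the width of $I_t$ exceeds $\eps$, increase $m_{I_t}$ by one. Otherwise the arm is \emph{frozen} and $m_{I_t}$ is left unchanged.
\end{enumerate}
\textbf{end for}
\end{algorithm}

Step~3 is the essential change from the policy of \citet{xu2018}. Once a frozen arm is pulled, no index changes again, so that arm is pulled until the end. This prevents the policy from alternating between nearly tied arms.

\section{Main results}\label{s:main}

All upper bounds below hold for Algorithm~1 on every instance $(F_1,\ldots,F_K)\in\cP^K$.

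\subsection{General coherent risk measures}

\begin{definition}
For $\lambda>0$, let
\begin{equation}\label{e:Gamma}
\Gamma(\lambda)\triangleq\sup\ \min\Big\{\rho(P)-\rho(G),\ \ \rho(F)-\rho(P),\ \ \rho\big((1-w)P+wF\big)-\rho(P)\Big\},
\end{equation}
where the supremum is over $P,F,G\in\cP$ and $w\in(0,1]$ with $wH^2(F,G)\le\lambda$. We put $\lambda_n=K/(512n)$ and $\Gamma_n=\Gamma(\lambda_n)$.
\end{definition}

Think of $P$ as a known arm, and of the other arms as either $F$, which is worse, or $G$, which is better. The constraint says that a fraction $w$ of the horizon is needed to tell $F$ from $G$. The third term is the damage caused by that many samples of $F$.

\begin{theorem}\label{t:gen}
Suppose Assumption~\ref{a:1} holds. There is a constant $C_0$ such that Algorithm~1 with $\eps=C_0\Gamma_n$ satisfies
\[
R_n(\varphi)\le CL^3\,\Gamma_n .
\]
If $\rho$ is also quasi-concave, then
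\[
R^*_{n,K}\ge\max\big\{cL^{-2}\,\Gamma_n,\ \ \Gamma_n/4-C\omega(L/n)\big\}.
\]
\end{theorem}

In particular, up to logarithms, the worst case needs only three distinct distributions, and it depends on $K$ and $n$ only through $K/n$.

\subsection{Spectral risk measures and conditional value-at-risk}

Define
\[
\Psi(\lambda)\triangleq\max_{0<w\le1}\min\{\psi(w),\omega(\lambda/w)\},\qquad
\Psi_0(\lambda)\triangleq\max_{0<w\le1}\min\{\psi(w),\sqrt{\lambda/w}\}.
\]
For a spectral measure, $\psi$ is the distortion function itself, so $\Psi$ is explicit. Note that $\Psi(a\lambda)\le\sqrt a\,\Psi(\lambda)$ for $a\ge1$, and likewise for $\Psi_0$.

\begin{theorem}\label{t:spec}
Suppose Assumption~\ref{a:1} holds.
\begin{itemize}
\item[(i)] Algorithm~1 with $\eps=23\Psi(KL/n)$ satisfies $R_n(\varphi)\le25\Psi(KL/n)$.
\item[(ii)] If $\rho$ is spectral, then $\Gamma_n\ge c\Psi(K/n)$. Hence $cL^{-2}\Psi(K/n)\le R^*_{n,K}\le25\sqrt L\,\Psi(K/n)$.
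\item[(iii)] If $\psi(u)/u\to\infty$ as $u\to0$, then $R^*_{n,K}\ge c\Psi_0(K/n)-C\omega(L/n)$, whether or not $\rho$ is quasi-concave.
\end{itemize}
\end{theorem}

\begin{corollary}\label{c:pow}
Suppose Assumption~\ref{a:1} holds and $cu^\beta\le\psi(u)\le Cu^\beta$ for some $\beta\in(0,1]$. Let $\kappa=\min\{\beta/(2\beta+1),\ \beta/2\}$. Then $R^*_{n,K}\le C(KL/n)^\kappa$. If $\rho$ is spectral, then $R^*_{n,K}\ge c(K/n)^\kappa$. If $\beta<1$, then $R^*_{n,K}\ge c(K/n)^{\beta/(2\beta+1)}$ with no further condition.
\end{corollary}

The corollary settles CVaR ($\beta=1$) and the proportional hazards measure $g(u)=u^\beta$ of \citet{wang1995}. It also settles every law-invariant coherent measure with $1/2\le\beta<1$, quasi-concave or not.

\subsection{Mean-deviation and higher-moment risk}

\begin{definition}
Let $p\in[1,\infty)$, and let $\|\cdot\|_p$ be the $L^p$ norm. For $\gamma>0$, the MD and its upper version are
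\[
\E X+\gamma\|X-\E X\|_p\qquad\text{and}\qquad\E X+\gamma\|(X-\E X)_+\|_p .
\]
For $\gamma>1$, the higher-moment risk of \citet{krokhmal2007} is $\min_{\eta\in\mathbb R}\{\eta+\gamma\|(X-\eta)_+\|_p\}$.
\end{definition}

The higher-moment risk is coherent and concave in the distribution. The MD need not be monotone, so it requires a separate argument.

\begin{theorem}\label{t:md}
For each of these three risk measures,
\[
c\Big(\frac Kn\Big)^{1/(p+2)}\le R^*_{n,K}\le C\Big(\frac{K\log n}{n}\Big)^{1/(p+2)} .
\]
The upper bound is attained by Algorithm~1 with $\eps=(KL/n)^{1/(p+2)}$.
\end{theorem}

\subsection{Discussion}\label{s:disc}

The exponents of $K/n$ in the minimax pseudo regret are as follows.
\begin{center}
\begin{tabular}{ll}
\toprule
Risk measure & Exponent\\
\midrule
CVaR at a level in $(0,1)$ & $1/3$\\
MD and higher-moment risk of order $p$ & $1/(p+2)$\\
Proportional hazards of index $1/p$, $p>1$ & $1/(p+\max\{p,2\})$\\
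\bottomrule
\end{tabular}
\end{center}

For $p>2$, the higher-moment and proportional hazards measures are both coherent and quasi-concave. They have the same $\psi$ and $\omega$ up to constants, yet their exponents differ. Thus neither $\psi$ nor a worst-case confidence width can replace $\Gamma$ in Theorem~\ref{t:gen}. For an $L^p$ measure, the arms that are hardest to estimate have small deviation, and these arms do little harm to the sample. Algorithm~1 exploits this through its data-dependent widths. For a spectral measure, one arm can have both defects at once.

The rate $\sqrt{\log n/n}$ of \citet{xu2018} therefore cannot hold uniformly over instances for CVaR or the MD. For the MD with $p>2$, it fails even on a fixed instance: with arms $\delta_0$ and $\delta_1$, their initialization alone forces an empirical risk of at least $cn^{-1/p}$.

Their rate does hold uniformly for the shortfall risk, by the usual argument for optimistic policies. Let $\rho(F)$ be the root $\kappa$ of $\E_Fl(X-\kappa)=0$, where $l(0)=0$ and $l$ has slopes in $[m_l,C_l]$ on $[-1,1]$, with $m_l>0$. This covers expectiles. Take $\eps=0$ and use the notation of Lemma~\ref{l:struct}. Each exploratory arm has $\E_{P_k}l(X-\rho^*)\le2C_l\tau_k$, and for a final arm this expectation is at most $0$. Since $\sum_kw_k\tau_k\le\sqrt{8KL/n}$, we get $R_n(\varphi)\le2(C_l/m_l)\sqrt{8KL/n}+1/n$.

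\section{Proofs of the main results}\label{s:proofs}

We first describe the sample that Algorithm~1 produces and give a general lower bound. These two tools are then applied to each theorem. Starred lemmas are proved in the appendix.

\subsection{Common tools}

\noindent\textbf{Step 1: Confidence sets.}

\begin{lemmastar}\label{l:conf}
(i) If $\hF_m$ is the empirical distribution of $m$ i.i.d.\ draws from $F$, then $\Prob\{d(\hF_m,F)>\tau\}\le2me^{-m\tau^2}$.
(ii) For $Q\in\cP$ and $\tau>0$, we have $H^2(Q^{+\tau},Q^{-\tau})\le C\tau^2\log(e+1/\tau)$.
\end{lemmastar}

\begin{lemmastar}\label{l:mod}
Let $\rho$ be law invariant and coherent.
(i) If $d(P,Q)\le\tau$, then $|\rho(P)-\rho(Q)|\le4\omega(\tau^2)$.
(ii) For $s,a\in(0,1]$, there are $0\le q'<q\le a$ with $\theta(q)-\theta(q')\le\sqrt s$ and $\psi(q)-\psi(q')\ge a\,\omega(s)/3$.
\end{lemmastar}

We also use the identity $H^2(\Ber(q),\Ber(q'))=2-2\cos\Delta$, where $\Delta=|\theta(q)-\theta(q')|$. It gives
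\begin{equation}\label{e:ber}
8\Delta^2/\pi^2\le H^2(\Ber(q),\Ber(q'))\le\Delta^2 .
\end{equation}

\noindent\textbf{Step 2: The sample produced by Algorithm 1.}
Let $\Omega$ be the event that $d(\hF_{k,m},F_k)\le\sqrt{L/m}$ for all $k$ and all $1\le m\le n$. By Lemma~\ref{l:conf}, each arm violates this with probability at most $2n^{-3}$. Hence $\Prob\{\Omega\}\ge1-1/n$.

Call an arm \emph{final} if it is pulled while frozen. There is at most one such arm. Call every other arm with $T_k\ge1$ \emph{exploratory}. Sums over $k$ below run over exploratory arms. Put $w_k=T_k/n$, $W=\sum_kw_k$ and $P_k=\hF_{k,T_k}$, and let $P_0$ be the empirical distribution of the final arm. Then
\[
\hF_\varphi=(1-W)P_0+\sum_kw_kP_k ,
\]
where $W=1$ if there is no final arm.

\begin{lemma}\label{l:struct}
On $\Omega$, the final arm satisfies $|\rho(P_0)-\rho^*|\le\eps$. For each exploratory arm, there is a ball $\cB_k\ni P_k$ whose radius $\tau_k$ and width $D_k=\sup_{\cB_k}\rho-\inf_{\cB_k}\rho$ satisfy
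\[
w_k\tau_k^2=8L/n,\qquad D_k>\eps,\qquad \inf_{\cB_k}\rho\le\rho^*\le\sup_{\cB_k}\rho .
\]
\end{lemma}

\begin{proof}
For $m\ge1$, the radius of $\cB_{k,m}$ is at least $2\sqrt{L/m}$. So on $\Omega$ this ball contains $F_k$ and every $\hF_{k,m'}$ with $m\le m'\le n$. The same is trivially true for $m=0$. The index of an optimal arm is therefore always at most $\rho^*$, and so is the index of any arm at the moment it is pulled.

Consider the ball in use at the last pull of an arm. It contains the true distribution of the arm and its last empirical distribution. The infimum of $\rho$ over it is at most $\rho^*$, and the supremum is at least $\rho^*$. For the final arm its width is at most $\eps$. For an exploratory arm it is $\cB_{k,T_k-1}$, and its width exceeds $\eps$.
\end{proof}

\noindent\textbf{Step 3: A lower bound for all policies.}
The next lemma holds for any $\rho$ with values in an interval $[0,b]$. It uses the standard change of measure on a rarely pulled arm \citep{auer2002}. Let
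\[
\Delta_n\triangleq\sup\{|\rho(Q)-\rho(Q')|:\ d(Q,Q')\le2\sqrt{L/n}\}.
\]
For coherent $\rho$, Lemma~\ref{l:mod} gives $\Delta_n\le8\omega(L/n)$.

\begin{lemma}\label{l:lb}
Let $P,F,G\in\cP$, $w\in(0,1]$ and $\zeta>0$ satisfy $wH^2(F,G)\le\lambda_n$ and the following conditions.
\begin{itemize}
\item[(a)] $\rho(G)\le\rho(P)-\zeta$, and every mixture of $P,F,G$ has risk at least $\rho(G)$.
\item[(b)] $\rho((1-v)P+vF)$ is at least $\rho(P)$ for all $v\in[0,1]$, and at least $\rho(P)+\zeta$ for $v\ge w$.
\end{itemize}
Then $R^*_{n,K}\ge\zeta/4-\Delta_n-12b/n^3$.
\end{lemma}

\begin{proof}
Fix a policy, and let $\bar F$ be the mixture of the true distributions with weights $T_k/n$. Suppose the instance has at most three distinct distributions. The observations from arms with a common distribution can be read from one i.i.d.\ sequence. By Lemma~\ref{l:conf}, with probability at least $1-6/n^3$, each group with $n_i\ge1$ observations has an empirical distribution within $\sqrt{L/n_i}$ of its true one. Joint convexity of $H^2$ and \eqref{e:ber} then give $d(\hF_\varphi,\bar F)^2\le3\pi^2L/(8n)\le4L/n$. Hence
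\begin{equation}\label{e:proxy}
\Prob\{\rho(\hF_\varphi)\ge\rho(\bar F)-\Delta_n\}\ge1-6/n^3 .
\end{equation}
On both instances used below, $\rho(\bar F)\ge\rho^*$ always holds. So $Z=\rho(\hF_\varphi)-\rho^*+\Delta_n$ is at least $-b$, and it is negative with probability at most $6/n^3$. As $\zeta\le b$, it suffices to show that $\Prob\{Z\ge\zeta\}\ge1/4-6/n^3$ on one of the two instances.

The first instance is $(P,F,\ldots,F)$, for which $\rho^*=\rho(P)$. Let $A=\{T_2+\cdots+T_K\ge nw\}$. If $\Prob\{A\}\ge1/2$, then (b) and \eqref{e:proxy} finish the proof.

Otherwise, put $m=\lfloor4nw/(K-1)\rfloor$. On $A^c$, at least three quarters of the arms $2,\ldots,K$ are pulled at most $m$ times. So some arm $j\ge2$ has $\Prob\{T_j\le m\}\ge3/8$. By (b) and \eqref{e:proxy}, the event
\[
A'=\{T_j\le m,\ \rho(\hF_\varphi)\ge\rho(P)-\Delta_n\}
\]
has probability at least $3/8-6/n^3$.

The second instance gives arm $j$ the distribution $G$, so that $\rho^*=\rho(G)$. The event $A'$ depends on the costs of arm $j$ only through the first $m$ of them. Its probability therefore changes by at most
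\[
H(F^{\otimes m},G^{\otimes m})\le\sqrt{mH^2(F,G)}\le\sqrt{8n\lambda_n/K}=1/8 .
\]
By (a), $Z\ge\zeta$ on $A'$ in the second instance.
\end{proof}

\subsection{General coherent risk measures}

Assumption~\ref{a:1} is in force. By translation and scaling, if $P,F,G$ are supported in an interval of length $\ell$ and $wH^2(F,G)\le\lambda$, then the minimum in \eqref{e:Gamma} is at most $\ell\,\Gamma(\lambda)$.

\medskip
\noindent\textbf{Step 1: Exploration has at least a linear price.}
For bounded $Y$, let $h_Y(v)$ be the risk of a variable that equals $Y$ with probability $v$, independently of $Y$, and equals $0$ otherwise. By \eqref{e:kus} and translation,
\begin{equation}\label{e:h}
h_Y(v)=\sup_{g\in\mathcal G}\Big[\int_0^\infty g(v\Prob\{Y>x\})\,dx-\int_{-\infty}^0\big(1-g(1-v\Prob\{Y\le x\})\big)\,dx\Big].
\end{equation}
By concavity of $g$, the bracket divided by $v$ increases as $v\downarrow0$. Its limit is $g'(0+)\E Y_+-g'(1-)\E Y_-$, with the convention $\infty\cdot0=0$. In particular,
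\begin{equation}\label{e:star}
h_Y(v)\ge v\rho(Y).
\end{equation}
The first part of the next proof is related to the characterization of expectiles by convex level sets \citep{ziegel2016}.

\begin{lemma}\label{l:lin}
There is $c_0>0$ such that, for $F,G\in\cP$ and $v\in(0,1]$ with $vH^2(F,G)\le\lambda$,
\[
\Gamma(\lambda)\ge c_0\min\{v,\ \rho(F)-\rho(G)\}.
\]
Consequently, $\Gamma(\lambda)\ge(c_0/3)\min\{v,\omega(\lambda/v)\}$ for all $v\in(0,1]$.
\end{lemma}

\begin{proof}
We claim that $\rho(Y)\le0<h_Y(v_0)$ for some bounded $Y$ and some $v_0\in(0,1)$. Suppose not. By the monotone limit above, $\rho(Y)\le0$ then holds if and only if $g'(0+)\E Y_+\le g'(1-)\E Y_-$ for all $g\in\mathcal G$. Equivalently, $b\,\E Y_+\le\E Y_-$, where $b=\sup_gg'(0+)/g'(1-)\in[1,\infty]$. If $b<\infty$, then $\rho$ is an expectile. If $b=\infty$, then $\rho$ is the essential supremum and $\psi(0+)=1$. Both cases are excluded.

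Fix such a $Y$, scaled so that $|Y|\le1$. Necessarily $\Prob\{Y>0\}>0$. Every $g$ has slope at most $1/u$ on $[u,1]$, so \eqref{e:h} shows that $h_Y$ is Lipschitz on $[v_0,1]$. Since $h_Y(v_0)>0\ge h_Y(1)$, there is $v_1\in(v_0,1)$ with $a\triangleq h_Y(v_1)>0$ and $h_Y'(v_1)<0$. Let $P$ be the law that defines $h_Y(v_1)$. Then $\rho(P)=a\le1$, and for some $c_1,v_*\in(0,1)$,
\[
\rho((1-w)P+w\delta_0)=h_Y((1-w)v_1)\ge a+c_1w\qquad(0\le w\le v_*).
\]

Now let $D=\rho(F)-\rho(G)$, which we may assume positive, and let $r=(\rho(F)+\rho(G))/2$. Let $F'$ and $G'$ be the images of $F$ and $G$ under $x\mapsto a(1+x-r)$. They are supported in $[0,2]$, and their risks are $a\pm aD/2$. Take $w=\min\{v,v_*\}$. By monotonicity, $\rho((1-w)P+wF')\ge a+c_1w$. The triple $(P,F',G')$ is supported in $[-1,2]$, so $3\Gamma(\lambda)\ge\min\{aD/2,\ c_1v_*v\}$.

The last assertion follows by taking the Bernoulli pair from Lemma~\ref{l:mod}(ii), with $a=1$ and $s=\min\{1,\lambda/v\}$, and using \eqref{e:ber}.
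\end{proof}

\noindent\textbf{Step 2: Adding one exploratory arm.}

\begin{lemma}\label{l:step}
Let $F,G\in\cP$ and $v\in(0,1]$ satisfy $vH^2(F,G)\le\lambda_n$ and $\rho(F)-\rho(G)>6\Gamma_n$. Then, for every $Q\in\cP$,
\[
\rho((1-v)Q+vF)\le\max\{\rho(Q),\ \rho(G)+3\Gamma_n\}+2\Gamma_n .
\]
\end{lemma}

\begin{proof}
Let $r$ be the maximum on the right, so that $r\le1$. Translate $Q$ upward by $r-\rho(Q)$, and translate $F$ and $G$ upward by $r-3\Gamma_n-\rho(G)$. The resulting laws $Q',F',G'$ are supported in $[0,2]$. For this triple, the first two differences in \eqref{e:Gamma} are at least $3\Gamma_n$, which exceeds $2\Gamma_n$ because $\Gamma_n>0$ by Lemma~\ref{l:lin}. So the third difference is at most $2\Gamma_n$. That is, $\rho((1-v)Q'+vF')\le r+2\Gamma_n$. Monotonicity gives the claim.
\end{proof}

\noindent\textbf{Step 3: Reducing $K$ arms to polylogarithmically many steps.}
Applying Lemma~\ref{l:step} once per arm would lose a power of $K$. We avoid this by dominating the exploratory sample with a few representative arms.

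\begin{proof}[\textup{\textbf{Proof of Theorem~\ref{t:gen}, upper bound}}]
Take $C_0=\max\{6,1/c_0\}$. We may assume $\Gamma_n<c_0$, since $R_n(\varphi)\le1$. Work on $\Omega$.

For an exploratory arm, let $F_k^+$ and $G_k$ be the largest and smallest members of $\cB_k$. Lemma~\ref{l:struct} gives $\rho(G_k)\le\rho^*$ and $\rho(F_k^+)-\rho(G_k)>C_0\Gamma_n$. Lemma~\ref{l:conf}(ii) gives $w_kH^2(F_k^+,G_k)\le CL^2/n$. So for a suitable $C_1$, the weight
\[
v_k\triangleq Kw_k/(C_1L^2)
\]
satisfies $v_kH^2(F_k^+,G_k)\le\lambda_n$. Lemma~\ref{l:lin}, applied with $v=\min\{v_k,1\}$, then shows that
\begin{equation}\label{e:vk}
v_k\le\Gamma_n/c_0<1 .
\end{equation}

For each integer $j\ge0$, consider the exploratory arms with at least $2^j$ observations. If there are any, let $k_j$ be one whose $2^j$-th largest observation is greatest. This selects at most $1+\log_2n$ arms, counted with repetition.

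Let $N_k(x)=nw_kS_{P_k}(x)$ be the number of observations of arm $k$ that exceed $x$. If $2^j\le\max_kN_k(x)<2^{j+1}$, then $N_{k_j}(x)\ge2^j$. Therefore, pointwise,
\[
\sum_kw_kS_{P_k}\le2K\sum_jw_{k_j}S_{P_{k_j}}\le2C_1L^2\sum_jv_{k_j}S_{F^+_{k_j}} .
\]
List each $k_j$ exactly $\lceil2C_1L^2\rceil$ times, and call the list $k(1),\ldots,k(J)$. Then $J\le CL^3$. Let $Q_0=P_0$, or $Q_0=\delta_0$ if there is no final arm. We have
\begin{equation}\label{e:dom}
S_{\hF_\varphi}\le S_{Q_0}+\sum_{i=1}^Jv_{k(i)}S_{F^+_{k(i)}} .
\end{equation}

Define $Q_i=(1-v_{k(i)})Q_{i-1}+v_{k(i)}F^+_{k(i)}$. Since $\rho(Q_0)\le\rho^*+\eps$ and $\eps\ge3\Gamma_n$, Lemma~\ref{l:step} and induction give
\[
\rho(Q_J)\le\rho^*+\eps+2J\Gamma_n .
\]
Let $V=\sum_iv_{k(i)}$, so that $V\le J\Gamma_n/c_0$ by \eqref{e:vk}. Expanding $Q_J$ and using \eqref{e:dom}, we find $S_{Q_J}\ge(1-V)_+S_{\hF_\varphi}$. Each $g$ in \eqref{e:kus} satisfies $g(au)\ge ag(u)$ for $a\in[0,1]$. Hence $\rho(Q_J)\ge(1-V)_+\rho(\hF_\varphi)\ge\rho(\hF_\varphi)-V$. It follows that $\rho(\hF_\varphi)-\rho^*\le CL^3\Gamma_n$ on $\Omega$.

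The complement of $\Omega$ contributes at most $1/n$. This is at most $C\Gamma_n$, by Lemma~\ref{l:lin} with $v=\lambda_n$.
\end{proof}

\noindent\textbf{Step 4: The matching lower bound.}

\begin{proof}[\textup{\textbf{Proof of Theorem~\ref{t:gen}, lower bound}}]
Take $(P,F,G,w)$ as in \eqref{e:Gamma} with $\lambda=\lambda_n$ and a positive minimum $\zeta$. For $v\ge w$, the law $(1-v)P+vF$ is a mixture of $(1-w)P+wF$ and $F$. So quasi-concavity gives both (a) and (b) of Lemma~\ref{l:lb}. With $s=L/n$, we obtain
\[
R^*_{n,K}\ge\Gamma_n/4-C_2\,\omega(s).
\]

It remains to absorb the last term. If $s>1$, then $n$ is bounded and \eqref{e:triv} suffices. If $\Gamma_n\ge8C_2\omega(s)$, we are done. So assume $s\le1$ and $\Gamma_n<8C_2\omega(s)$, and let $u\in[s,1]$ attain $\omega(s)$. We claim that $u\le CL^2s$.

Put $\Lambda=\max\{1,(24C_2/c_0)^2\}$. There is nothing to prove if $u\le\Lambda s$. Otherwise $\omega(\Lambda s)\ge\sqrt\Lambda\,\omega(s)$. Choose $v=1/(256\Lambda L)$, so that $\lambda_n/v\ge\Lambda s$. Lemma~\ref{l:lin} gives
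\[
8C_2\,\omega(s)>\Gamma_n\ge(c_0/3)\min\{v,\sqrt\Lambda\,\omega(s)\}.
\]
By the choice of $\Lambda$, the minimum equals $v$. Thus $c/L\le\omega(s)\le\sqrt{s/u}$, which proves the claim.

Finally, $\psi(u)\le nu\,\psi(1/n)$. Together with \eqref{e:triv}, this gives
\[
\Gamma_n<8C_2\,\omega(s)\le8C_2\,n\sqrt{us}\,\psi(1/n)\le CL^2R^*_{n,K}.\qedhere
\]
\end{proof}

\subsection{Spectral risk measures and conditional value-at-risk}

\noindent\textbf{Step 1: Using a constant arm.}
When the known arm is constant, Lemma~\ref{l:lb} can be applied without quasi-concavity.

\begin{lemma}\label{l:const}
Let $\rho$ be law invariant and coherent, or one of the two MD measures. Let $F,G\in\cP$ have $D=\rho(F)-\rho(G)>0$ and $r=(\rho(F)+\rho(G))/2\in[0,1]$. Suppose every mixture of $F$ and $G$ has risk at least $\rho(G)$. Let $Y=X-r$ with $X\sim F$, and suppose $h_Y(v)\ge\xi(v)$ on $(0,v_*]$, where $v_*\le1$ and $\xi$ is positive and nondecreasing on $(0,1]$. Then (a) and (b) of Lemma~\ref{l:lb} hold for every $w$, with $P=\delta_r$ and $\zeta=\min\{\xi(w),\ v_*D/2\}$.
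\end{lemma}

\begin{proof}
Inequality \eqref{e:star} also holds for the MD measures, by Jensen's inequality conditionally on $Y$. It gives
\[
\rho((1-v)\delta_r+vQ)\ge r+v(\rho(Q)-r)
\]
for every $Q\in\cP$. Taking $Q$ to be a mixture of $F$ and $G$ proves (a). Taking $Q=F$ gives $h_Y(v)\ge vD/2$ for all $v$. For $v\ge w$, we use this bound when $v>v_*$, and the bound $h_Y(v)\ge\xi(w)$ when $v\le v_*$. This proves (b).
\end{proof}

Suppose now that $\rho$ is coherent, $r\le1/4$ and $F([1/2,1])\ge a$. Since $g(u)\ge u$, formula \eqref{e:h} gives $h_Y(v)\ge\psi(av)/4-v\ge a\psi(v)/4-v$. If $\psi(v)/v\to\infty$, there is therefore $v_*>0$, depending only on $\rho$ and $a$, such that
\begin{equation}\label{e:super}
h_Y(v)\ge a\psi(v)/8\qquad(0<v\le v_*).
\end{equation}

\noindent\textbf{Step 2: Establishing the bounds.}

\begin{proof}[\textup{\textbf{Proof of Theorem~\ref{t:spec}}}]
(i) Let $\lambda=KL/n$. By continuity and monotonicity, there is $w\in(0,1]$ with $\psi(w)=\omega(\lambda/w)=\Psi(\lambda)$. On $\Omega$, Lemmas~\ref{l:mod} and~\ref{l:struct} show that each exploratory arm satisfies
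\[
4\omega(32\lambda/w)\le\eps<D_k\le4\omega(32L/T_k).
\]
Hence $T_k<nw/K$ and $W<w$. So a final arm exists, and $S_{\hF_\varphi}\le S_{P_0}+w$. Subadditivity of each $g$ gives $\rho(\hF_\varphi)\le\rho^*+\eps+\psi(w)$. The complement of $\Omega$ contributes at most $1/n\le\Psi(\lambda)$.

(ii) If $\psi(u)/u$ is bounded, Lemma~\ref{l:lin} gives $\Gamma_n\ge c\Psi(\lambda_n)$ directly. Otherwise, fix $a\in(0,1)$ with $\psi(a)\le1/4$, and let $w\in(0,1]$. Apply Lemma~\ref{l:mod}(ii) with $a/2$ in place of $a$ and with $s=\min\{1,\lambda_n/(2w)\}$, obtaining $q'<q\le a/2$.

Let $F$ put masses $1-a$, $a-q$, $q$ on the points $0$, $1/2$, $1$. Define $G$ in the same way with $q'$. As $\rho$ is spectral, $\rho(F)=(\psi(a)+\psi(q))/2\le1/4$, and similarly for $G$. Thus $D\ge c\,\omega(\lambda_n/w)$. Since $q\le a/2$,
\[
H^2(F,G)\le2(\sqrt q-\sqrt{q'})^2\le2s\le\lambda_n/w .
\]
All mixtures of $F$ and $G$ stochastically dominate $G$. Lemma~\ref{l:const} and \eqref{e:super} now give $\Gamma_n\ge c\min\{\psi(w),\omega(\lambda_n/w)\}$. Maximizing over $w$ yields $\Gamma_n\ge c\Psi(\lambda_n)$.

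In both cases $\Psi(\lambda_n)\ge c\Psi(K/n)$. The bounds on $R^*_{n,K}$ follow from Theorem~\ref{t:gen} and part (i).

(iii) The function $\psi$ is positive and locally Lipschitz on $(0,1]$, with $\psi(0+)=0$. So there is $a\in(0,1)$ with $\psi(a)\le1/4$ and $\psi'(a)>0$. Given $w$, put $\tau=\min\{1,\sqrt{\lambda_n/w}\}$, $F=\Ber(a)$ and $G=\Ber(a-c_1\tau)$. For a small constant $c_1$, we have $H^2(F,G)\le\tau^2$ and $D\ge c\tau$. Apply Lemma~\ref{l:const} with \eqref{e:super}, then apply Lemma~\ref{l:lb} and maximize over $w$.
\end{proof}

\begin{proof}[\textup{\textbf{Proof of Corollary~\ref{c:pow}}}]
Let $\beta'=\min\{\beta,1/2\}$. On $(0,1]$, the functions $\omega(s)$, $\Psi(s)$ and $\Psi_0(s)$ are within constant factors of $s^{\beta'}$, $s^\kappa$ and $s^{\beta/(2\beta+1)}$, respectively. The upper bound is Theorem~\ref{t:spec}(i).

For the lower bounds, use Theorem~\ref{t:spec}(iii), or Theorem~\ref{t:spec}(ii) together with $R^*_{n,K}\ge\Gamma_n/4-C\omega(L/n)$. The subtracted term is $O((L/n)^{\beta'})$, and $\beta'>\beta/(2\beta+1)\ge\kappa$. So it is at most half the main term once $n$ exceeds a constant. For smaller $n$, use \eqref{e:triv}.
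\end{proof}

\subsection{Mean-deviation and higher-moment risk}

Let $f(y)=|y|$ for the two-sided MD, and $f(y)=y_+$ for the other two measures. For $X\sim Q$, put $\sigma_a(Q)=\|f(X-a)\|_p$. This is $1$-Lipschitz in $a$. All three measures have the form
\[
\rho(Q)=a(Q)+\gamma\sigma_{a(Q)}(Q),
\]
where $a(Q)$ is the mean or a minimizing $\eta$. A minimizing $\eta$ lies in $[-1/(\gamma-1),1]$. Indeed, the objective equals $\eta$ for $\eta\ge1$, and it is at least $(\gamma-1)|\eta|$ for $\eta<0$. Let $\bar p=\max\{p,2\}$.

\medskip
\noindent\textbf{Step 1: Large deviations are easy to estimate.}

\begin{lemmastar}\label{l:dev}
The means of $Q,Q'\in\cP$ differ by at most $d(Q,Q')$. For $a$ in the range just described,
\[
|\sigma_a(Q)-\sigma_a(Q')|\cdot\max\{\sigma_a(Q),\sigma_a(Q')\}^{\bar p/2-1}\le C\,d(Q,Q').
\]
\end{lemmastar}

\noindent\textbf{Step 2: Establishing the upper bound.}

\begin{proof}[\textup{\textbf{Proof of Theorem~\ref{t:md}, upper bound}}]
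As $\rho$ is bounded, we may assume that $\eps$ is below a small constant. We may also work on $\Omega$, because $1/n\le\eps$.

For an exploratory arm, let $a_k=a(P_k)$ in the MD cases. In the higher-moment case, let $a_k=a(G_k)$, where $G_k$ is the smallest member of $\cB_k$. Let $s_k$ and $e_k$ be the supremum and the oscillation of $\sigma_{a_k}$ over $\cB_k$. Then
\[
D_k\le4(1+\gamma)\tau_k+\gamma e_k .
\]
For the MD, this holds because every mean in $\cB_k$ is within $2\tau_k$ of $a_k$. For the higher-moment risk, it holds because $\rho(Q)\le a_k+\gamma\sigma_{a_k}(Q)$, with equality at $G_k$, where $\rho$ is smallest.

Lemma~\ref{l:dev} gives $e_ks_k^{\bar p/2-1}\le C\tau_k$. Put $z_k=\max\{s_k,D_k\}$, so that $\eps<z_k\le C$. If $e_k\le\tau_k$, then $D_k\le C\tau_k$. Otherwise $D_k\le Ce_k$ and $z_k\le Cs_k$. In both cases $D_kz_k^{\bar p/2-1}\le C\tau_k$. Squaring and using Lemma~\ref{l:struct}, we obtain
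\[
w_kz_k^{\bar p-2}\le\frac{CL}{n\eps^2}=\frac{C\eps^p}{K}.
\]
Since $0\le\bar p-2\le p-1$, summing over $k$ gives
\begin{equation}\label{e:mdW}
W\le C\eps^{p+2-\bar p}\le C\eps,\qquad \sum_kw_kz_k^p\le C\eps^p .
\end{equation}
In particular, $W<1$ and there is a final arm.

Let $a_0=a(P_0)$ and $s_0=\sigma_{a_0}(P_0)$. By Lemma~\ref{l:struct},
\[
|a_0-\rho^*|\le\eps+\gamma s_0,\qquad |a_k-\rho^*|\le D_k+\gamma s_k .
\]
Hence $\sigma_{a_0}(P_k)\le s_k+|a_k-a_0|\le C(z_k+s_0)$. The quantity $\sigma_{a_0}^p$ is linear in the distribution, so \eqref{e:mdW} yields
\[
\sigma_{a_0}(\hF_\varphi)^p\le(1+CW)s_0^p+C\eps^p,\qquad\text{and so}\qquad\sigma_{a_0}(\hF_\varphi)\le s_0+C\eps .
\]
The means of $\hF_\varphi$ and $P_0$ differ by at most $W$. In all three cases, therefore,
\[
\rho(\hF_\varphi)\le a_0+\gamma\sigma_{a_0}(\hF_\varphi)+(1+\gamma)W\le\rho(P_0)+C\eps\le\rho^*+C\eps.\qedhere
\]
\end{proof}

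\noindent\textbf{Step 3: Establishing the lower bound.}

\begin{proof}[\textup{\textbf{Proof of Theorem~\ref{t:md}, lower bound}}]
For the higher-moment risk, treating $\eta\ge0$ and $\eta<0$ separately gives
\[
\min\{1,\gamma-1\}\,u^{1/p}\le\psi(u)\le\gamma u^{1/p}.
\]
For $p=1$, it is the spectral measure CVaR, with $\psi(1/\gamma)=1$. An expectile has $\psi(u)=bu/(1-u+bu)$, so Assumption~\ref{a:1} holds for every $p$. Corollary~\ref{c:pow} now applies.

For the MD measures, $q\mapsto\rho(\Ber(q))$ is smooth on $(0,1)$. It tends to $0$ as $q\to0$ and has a positive derivative near $0$. Fix $q$ so small that the derivative is positive on $(0,q]$ and $\rho(\Ber(q))\le1/2$. Put
\[
\tau=\lambda_n^{1/(p+2)},\qquad w=\tau^p,\qquad F=\Ber(q),\qquad G=\Ber(q-c_1\tau).
\]
Use the notation of Lemma~\ref{l:const}. For a small constant $c_1$, we have $wH^2(F,G)\le\lambda_n$, $D\ge c\tau$ and $m\triangleq r-q\ge c$. Mixtures of $F$ and $G$ are Bernoulli laws with an intermediate parameter, so their risk is at least $\rho(G)$.

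The variable defining $h_Y(v)$ has mean $-vm$. It equals $1-r\ge1/2$ with probability $vq$, and it equals $0$ with probability $1-v$. If $p>1$, it follows that
\[
h_Y(v)\ge-v+\gamma(vq)^{1/p}/2 .
\]
If $p=1$, then $\rho(X)=\E X+\gamma'\E(X-\E X)_+$, with $\gamma'=2\gamma$ or $\gamma'=\gamma$. Using $1-r=1-q-m$ and $-m+\gamma'q(1-q)=\rho(Y)\ge0$, we get
\[
h_Y(v)/v\ge-m+\gamma'\big(q(1-r)+(1-v)m\big)\ge\gamma'm(1-q-v).
\]
In both cases $h_Y(v)\ge cv^{1/p}$ for all $v$ below a constant $v_*$.

Lemma~\ref{l:dev} gives $\Delta_n\le C(L/n)^{1/\bar p}$. By Lemmas~\ref{l:const} and~\ref{l:lb},
\[
R^*_{n,K}\ge c(K/n)^{1/(p+2)}-C(L/n)^{1/\bar p}.
\]
As $\bar p<p+2$, this proves the claim for large $n$. For the remaining $n$, the instance used for \eqref{e:triv} gives $R^*_{n,K}\ge1/(2n)$, because the MD is at least the mean.
\end{proof}

\section{Concluding remarks}\label{s:end}

The worst-case difficulty of a risk-averse MAB is governed by arms that are both hard to rule out and harmful to sample. The modulus $\Gamma$ measures this, and a lower confidence bound policy attains it once its indices are frozen at the right accuracy.

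Some gaps remain. The bounds match only up to logarithmic factors, so Theorem~\ref{t:gen} says little when $\Gamma_n$ itself decays logarithmically. The policy needs bounded costs and a known horizon. Finally, for coherent measures that are not quasi-concave, we have matching bounds only where Theorem~\ref{t:spec} or Theorem~\ref{t:md} provides them. For other such measures, a policy might repair the damage of exploration by mixing arms deliberately, and we do not know whether $\Gamma$ remains the right quantity.

\section*{Appendix}

\begin{proof}[\textup{\textbf{Proof of Lemma~\ref{l:conf}}}]
(i) Write $\mathrm{kl}$ for the Bernoulli relative entropy. Jensen's inequality gives
\[
\mathrm{kl}(a,b)\ge-2\log\cos(\theta(a)-\theta(b))\ge(\theta(a)-\theta(b))^2 .
\]
Represent the sample by uniform variables $U_j$, so that $X_j>x$ if and only if $U_j<S_F(x)$. Suppose that $S_{\hF_m}(x)=i/m$ and $\theta(i/m)>\theta(S_F(x))+\tau$ for some $x$. Then at least $i$ of the $U_j$ lie below $u_i=\sin^2(\theta(i/m)-\tau)$. By Chernoff's bound, this event has probability at most $e^{-m\,\mathrm{kl}(i/m,u_i)}\le e^{-m\tau^2}$. There are at most $m$ relevant values of $i$. Downward deviations are symmetric.

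(ii) Let $\Theta$ have the density $\pi_0(y)=\sin2y$ on $[0,\pi/2]$, extended by zero to $\mathbb R$. For $y\in\mathbb R$, let $J(y)$ be the length of the interval $\{x\in[0,1):\theta(S_Q(x))>y\}$. By right-continuity, $J(y)>x$ if and only if $\theta(S_Q(x))>y$. Since $\Prob\{\Theta<y\}=\sin^2y$ on $[0,\pi/2]$, the variable $J(\Theta\mp\tau)$ has law $Q^{\pm\tau}$. The data-processing inequality gives
\[
H^2(Q^{+\tau},Q^{-\tau})\le\int_{-2\tau}^{\pi/2}\big(\sqrt{\pi_0(y+2\tau)}-\sqrt{\pi_0(y)}\big)^2dy .
\]
The density is $2$-Lipschitz, so the integrand is at most $\min\{4\tau,16\tau^2/\pi_0(y)\}$. Also, $\pi_0(y)\ge(4/\pi)\min\{y,\pi/2-y\}$ on its support. The integral is therefore at most
\[
8\tau^2+2\int_0^{\pi/4}\min\{4\tau,\ 4\pi\tau^2/y\}\,dy\le C\tau^2\log(e+1/\tau).\qedhere
\]
\end{proof}

\begin{proof}[\textup{\textbf{Proof of Lemma~\ref{l:mod}}}]
(i) We may assume $\tau\le1$. Let $u<u'$ with $\theta(u')-\theta(u)\le\tau$, so that $\sqrt{u'}\le\sqrt u+\tau$. Let $g\in\mathcal G$. If $u\le\tau^2$, then $u'\le4\tau^2$ and
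\[
g(u')-g(u)\le\psi(u')\le4\psi(\tau^2)\le4\omega(\tau^2).
\]
If $u>\tau^2$, then $u'-u\le3\tau\sqrt u$, and concavity gives
\[
g(u')-g(u)\le(u'-u)g(u)/u\le3\tau\psi(u)/\sqrt u\le3\omega(\tau^2).
\]
Integrating these bounds in \eqref{e:kus} proves the claim.

(ii) Let $u\in[s,1]$ attain $\omega(s)$. Divide $[0,\theta(au)]$ into $N=\lceil\theta(au)/\sqrt s\,\rceil\le3\sqrt{u/s}$ equal intervals. On one of them, $y\mapsto\psi(\sin^2y)$ increases by at least
\[
\psi(au)/N\ge a\psi(u)/N\ge a\,\omega(s)/3.\qedhere
\]
\end{proof}

\begin{proof}[\textup{\textbf{Proof of Lemma~\ref{l:dev}}}]
The first claim holds because the mean is $\int_0^1S_Q$ and $\sin^2$ is $1$-Lipschitz. For the second, extend $S_Q$ by $1$ to $x<0$. Then
\[
\sigma_a(Q)^p=\int_a^1\sin^2\theta(S_Q(x))\,p(x-a)^{p-1}dx+\int_0^{a}\cos^2\theta(S_Q(x))\,p(a-x)^{p-1}dx,
\]
where the second integral is present only for the two-sided MD. Thus $\sigma_a(Q)^{p/2}$ is an $L^2$ norm with respect to a measure of bounded mass that does not depend on $Q$. The triangle inequality gives
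\[
|\sigma_a(Q)^{p/2}-\sigma_a(Q')^{p/2}|\le C\,d(Q,Q').
\]
If $p\le2$, use that $y\mapsto y^{2/p}$ is Lipschitz on bounded sets. If $p>2$, use $y^{p/2}-z^{p/2}\ge y^{p/2-1}(y-z)$ for $y\ge z\ge0$.
\end{proof}

\end{document}
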